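# Unbounded Growth and Self-Sustained Oscillations in the Nonhomogeneous Kirchhoff Equation with Nonresonant Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Kirchhoff equation $y_{tt}-(u(x)+b(x)\|\nabla y\|_{L^2}^2)\Delta y=f(x)$, whose steady states have been studied in optimal control with $u$ as the control. An energy is conserved when $u$ is a constant multiple of $b$. We prove that if $b\in C^4$ satisfies a nonresonance condition, then every other bounded, uniformly positive control admits a global strong solution whose amplitude grows linearly in time, even for $f=0$. For Lipschitz controls this rate is maximal. Under the same hypotheses, a small Kelvin–Voigt damping $\delta$ produces time-periodic solutions of amplitude $1/\delta$. If the coefficient of the Laplacian is raised to the third power, the corresponding hypotheses give an undamped solution whose amplitude blows up in finite time. The nonresonance condition holds for almost every positive $b$ in one dimension, and for almost every positive $b$ satisfying a multiplier condition in higher dimensions. Here "almost every" refers to any Gaussian measure with full support.

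**Keywords.** Kirchhoff equation, nonlocal equation, coefficient control, energy growth, blow-up, periodic solutions, small divisors

**AMS subject classifications.** 35L72, 35B44, 35B10, 35R09

## 1 Introduction

This paper is concerned with the nonlocal evolution equation

$$
\left\{\begin{aligned}
y_{tt}-\delta\, b^\gamma\Delta y_t-\bigl(u+b\,\|\nabla y\|_{L^2(\Omega)}^2\bigr)^\gamma\Delta y&=f&&\text{in }\Omega\times(0,T),\\
y&=0&&\text{on }\partial\Omega\times(0,T).
\end{aligned}\right.\tag{1.1}
$$

The positive coefficients $u,b$ and the load $f$ depend on $x$ only, $\delta\ge0$ is a Kelvin–Voigt damping parameter, and $\gamma$ is a positive integer. The main case is $\gamma=1$, which has been proposed as a model for a string made of nonhomogeneous material; see [7, 15].

For $\gamma=1$ and loads of one sign there is exactly one steady state [7]. Sign-changing loads are treated in [16, 17]. The optimization of the steady state by means of the control $u$ was studied by Delgado, Figueiredo, Gayte and Morales-Rodrigo [6] and by Hashemi, Herzog and Surowiec [11]. The latter authors point out that in general neither the stationary nor the time-dependent model is variational.

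We ask what the missing variational structure means for the dynamics. In optimizing a steady state, one expects that vibrations remain bounded and that damping makes them die out. We show that, for nonresonant $b$, there are large solutions which violate these expectations for *every* control other than the constant multiples of $b$.

Earlier work on the time-dependent nonhomogeneous model concerns existence and decay for small data in the presence of damping; see [15]. When the nonlinearity does not depend on $x$, the energy identity bounds $\|\nabla y\|_{L^2}$. Consequently, blow-up such as that found by Ghisi and Gobbino [9, 10] for a forced abstract equation takes place in higher norms only. In the unbounded solutions constructed here, the $L^2$-norm of the displacement itself tends to infinity, and no external force is needed. We are not aware of an earlier result of this type for (1.1).

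The mechanism is the following. At large amplitude, (1.1) is close to a Hamiltonian equation in which any two eigenfunctions of $-b^\gamma\Delta$ span an invariant plane. If the two eigenvalues have a ratio close to one, this plane contains a nearly circular periodic orbit. A nonconstant quotient $u/b$ couples some such pair of modes and performs a nonzero amount of work in each revolution. The difficulty is to follow the orbit for infinitely many revolutions, because the perturbation is of top order and excites all remaining modes.

Several of our tools have precedents. Two-mode solutions of the Kirchhoff equation were studied in [4]. Gaining energy along periodic orbits of a high-energy limit is a known device for nonautonomous Hamiltonian systems [8]. Our formal expansion resembles the parameterization of parabolic invariant manifolds [2], and the inversion by eigenfunctions of a Hill operator follows [1]. The backward construction with topological shooting is modeled on [5].

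Our contributions can be summarized as follows. For nonresonant $b$ and nonconstant $u/b$, we construct undamped solutions with linear growth ($\gamma=1$), exponential growth ($\gamma=2$) and finite-time blow-up ($\gamma\ge3$ with $2\gamma+4$ not a square). For $\gamma=1$ and small $\delta>0$ we construct periodic solutions. We also prove that nonresonance is generic, subject to a multiplier condition when the dimension exceeds one.

Section 2 contains the setting and the main results. In Section 3 we describe the dynamics near a two-mode orbit. Unbounded solutions are obtained in Section 4 and periodic ones in Section 5. Genericity is proved in Section 6.

## 2 Evolution Problem: Setting and Main Results

### 2.1 Assumptions and A Priori Bounds

The following hypotheses are in force throughout.

**Assumption 2.1.** $\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded domain of class $C^{1,1}$. The function $b\in C^4(\overline\Omega)$ is positive, $u\in L^\infty(\Omega)$ has a positive lower bound, and $f\in L^2(\Omega)$. The exponent $\gamma$ is a positive integer such that $2\gamma+4$ is not a perfect square. In particular, $\gamma=1,\dots,5$ are allowed.

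Let $H=L^2(\Omega;b^{-\gamma}\mathrm dx)$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. The operator $A=-b^\gamma\Delta$ with domain $D(A)=H^2(\Omega)\cap H^1_0(\Omega)$ is self-adjoint in $H$, and $|A^{1/2}y|=\|\nabla y\|_{L^2}$. We denote its eigenvalues by $\lambda_1\le\lambda_2\le\dots$ and choose a real orthonormal basis $(e_i)$ of eigenfunctions. With $a:=u/b$, equation (1.1) reads

$$
y_{tt}+\delta Ay_t+\bigl(a+|A^{1/2}y|^2\bigr)^\gamma Ay=f.\tag{2.1}
$$

A *strong solution* on an interval $I$ is a function which satisfies (2.1) almost everywhere and has the regularity $y\in L^\infty_{\rm loc}(I;D(A))$, $y_t\in L^\infty_{\rm loc}(I;H_0^1(\Omega))$ and $y_{tt},\,\delta Ay_t\in L^2_{\rm loc}(I;H)$.

**Proposition 2.2.** Let $y$ be a strong solution on $[0,T)$, where $T\le\infty$.

1. If $a$ is constant, then $y$ is bounded in $H^1_0(\Omega)$. If in addition $\delta>0$ and $y$ is periodic, then $y$ is stationary.
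2. If $\gamma=1$ and $u\in W^{1,\infty}(\Omega)$, then $\|\nabla y(t)\|_{L^2}\le C(1+t)$.

*Proof.* Put $S=\|\nabla y\|_{L^2}^2$. In the first case, the functional
$$|y_t|^2+\frac{(a+S)^{\gamma+1}}{\gamma+1}-2(f,y)$$
has derivative $-2\delta|A^{1/2}y_t|^2$, which gives both assertions.

In the second case, let
$$
\mathcal F=|y_t|^2+\tfrac12S^2+\int_\Omega a|\nabla y|^2\,\mathrm dx-2(f,y)+C_1,
$$
with $C_1$ so large that $\mathcal F\ge|y_t|^2+S^2/4+1$. Testing (2.1) with $2y_t$ yields
$$
\frac{\mathrm d\mathcal F}{\mathrm dt}=-2\delta|A^{1/2}y_t|^2-2\int_\Omega y_t\,\nabla a\cdot\nabla y\,\mathrm dx\le C\mathcal F^{3/4}.
$$
Hence $\mathcal F^{1/4}$ grows at most linearly. ∎

### 2.2 Two-Mode Loops and Nonresonance

Set $a$, $f$ and $\delta$ to zero in (2.1) and restrict the equation to two modes with eigenvalue ratio $r$. After scaling, we obtain

$$
\ddot q_1+\sigma^\gamma q_1=0,\qquad \ddot q_2+r\sigma^\gamma q_2=0,\qquad \sigma=q_1^2+rq_2^2.\tag{2.2}
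$$

Dots denote derivatives with respect to a time variable $\theta$. This Hamiltonian system conserves
$$\mathcal H=\frac{(\gamma+1)(\dot q_1^2+\dot q_2^2)+\sigma^{\gamma+1}}{\gamma+2}.$$

**Lemma 2.3.** There exist $\nu_0=\nu_0(\gamma)\in(0,1]$ and periodic solutions of (2.2) on $\{\mathcal H=1\}$, which together with their periods $P$ depend analytically on $r\in[1,1+\nu_0]$, with the following properties.

1. We have $q(\theta+P/2)=-q(\theta)$ and $|\sigma^\gamma-1|\le1/10$. The function $q_1$ is even and $q_2$ is odd.
2. The linearized return map within $\{\mathcal H=1\}$ has two nonreal eigenvalues of modulus one.
3. For $r>1$,
$$\mathcal I:=\int_0^P\sigma^{\gamma-1}(q_1\dot q_2+rq_2\dot q_1)\,\mathrm d\theta<0.$$

*Proof.* For $r=1$ we take $q=(\cos\theta,\sin\theta)$. The radius satisfies $\ddot\rho=\mathcal L^2\rho^{-3}-\rho^{2\gamma+1}$, where the angular momentum $\mathcal L$, restricted to $\{\mathcal H=1\}$, is critical at the circle. Small radial oscillations therefore have the irrational frequency $\sqrt{2\gamma+4}$.

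Follow the flow from $\{q_2=0,\ q_1>0\}$ through half a turn and then apply $-\mathrm{id}$. This defines an area-preserving map in the variables $(q_1,\dot q_1)$. For $r=1$ it has a fixed point with multipliers $\exp(\pm \mathrm i\pi\sqrt{2\gamma+4})$. The implicit function theorem continues this fixed point uniquely and analytically to $r$ near $1$. Uniqueness and the symmetry $(q_1(\theta),q_2(\theta))\mapsto(q_1(-\theta),-q_2(-\theta))$ give the parities. This proves statements 1 and 2.

Let $\nu=r-1$ and $\omega=2\pi/P$. Since $\sigma^\gamma(q_1\dot q_2+rq_2\dot q_1)$ is the derivative of $-\dot q_1\dot q_2$, we have
$$
\mathcal I=\int_0^P\sigma^{\gamma-1}(1-\sigma)(q_1\dot q_2+rq_2\dot q_1)\,\mathrm d\theta=-\int_0^P(\sigma-1)\cos2\omega\theta\,\mathrm d\theta+O(\nu^2).
$$
Testing the two equations in (2.2) with $\cos\omega\theta$ and $\sin\omega\theta$, respectively, gives
$$
\int_0^P(\sigma^\gamma-\omega^2)\cos^2\omega\theta\,\mathrm d\theta=O(\nu^2),\qquad\int_0^P(r\sigma^\gamma-\omega^2)\sin^2\omega\theta\,\mathrm d\theta=O(\nu^2).
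$$
By subtraction, $\gamma\int_0^P(\sigma-1)\cos2\omega\theta\,\mathrm d\theta=\pi\nu+O(\nu^2)$. Thus $\mathcal I=-\pi\nu/\gamma+O(\nu^2)$. ∎

We fix $\nu_0$ and call these solutions *loops*. Let $\Sigma_r$ be the set of eigenvalues $0=\mu_0<\mu_1(r)\le\mu_2(r)\le\dots$ of the Hill problem

$$
-\ddot\psi=\mu\,\sigma^\gamma\psi,\qquad\psi\ \text{ is $P$-periodic}.\tag{2.3}
$$

**Definition 2.4.** The coefficient $b$ is *nonresonant* if, for every pair $j,k$ with $r:=\lambda_k/\lambda_j\in(1,1+\nu_0)$,
$$
\inf_{i\ne j,k}\ \lambda_i^N\operatorname{dist}(\lambda_i/\lambda_j,\Sigma_r)>0.\tag{2.4}
$$

This condition involves $\Omega$, $\gamma$ and $b$, but neither the control nor the load.

### 2.3 Main Results

**Theorem 2.5.** Suppose that $b$ is nonresonant, $u/b$ is not constant and $\delta=0$. Then (1.1) has a strong solution on an interval $[0,T)$ such that
$$
C^{-1}\phi(t)\le\|y(t)\|_{L^2(\Omega)}\le\|y(t)\|_{H^2(\Omega)}\le C\phi(t)\qquad\text{for all }t\in[0,T),
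$$
where

1. $T=\infty$ and $\phi(t)=1+t$ if $\gamma=1$;
2. $T=\infty$ and $\phi(t)=e^{\alpha t}$ for some $\alpha>0$ if $\gamma=2$;
3. $0<T<\infty$ and $\phi(t)=(T-t)^{-1/(\gamma-2)}$ if $\gamma\ge3$.

By Proposition 2.2, the first rate is maximal for Lipschitz controls.

**Theorem 2.6.** Suppose that $\gamma=1$, $b$ is nonresonant and $u/b$ is not constant. Then there exist $\delta_0,C>0$ such that, for every $\delta\in(0,\delta_0)$, (1.1) has a nonstationary time-periodic strong solution with
$$
C^{-1}\delta^{-1}\le\|y(t)\|_{L^2(\Omega)}\le\|y(t)\|_{H^2(\Omega)}\le C\delta^{-1}\qquad\text{for all }t.
$$

For $N=1$, let $\mathcal B$ be the set of all positive functions in $C^4(\overline\Omega)$. For $N\ge2$, let $\mathcal B$ consist of those which also satisfy the multiplier condition

$$
\gamma\,(x-x_0)\cdot\nabla b<2b\quad\text{on }\overline\Omega\quad\text{for some }x_0\in\mathbb R^N.\tag{2.5}
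$$

The set $\mathcal B$ is open and contains the positive constants.

**Theorem 2.7.** The elements of $\mathcal B$ which fail to be nonresonant form a null set for every Gaussian measure with full support on $C^4(\overline\Omega)$. In particular, nonresonant coefficients are dense in $\mathcal B$.

Proposition 2.2 and Theorems 2.5 and 2.6 combine to give the following characterization.

**Corollary 2.8.** Let $\gamma=1$ and let $b$ be nonresonant. For any control $u$ and load $f$, the following are equivalent.

1. The control $u$ is a constant multiple of $b$.
2. For $\delta=0$, every strong solution on $[0,\infty)$ is bounded in $L^2(\Omega)$.
3. For every $\delta>0$, every periodic strong solution is stationary.

**Remark 2.9.** The solutions in Theorems 2.5 and 2.6 have large, specially chosen initial data. We make no claim about their stability, or about the local stability of the steady state. Theorem 2.7 does not decide whether a given coefficient, such as $b\equiv1$, is nonresonant.

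## 3 Dynamics near a Two-Mode Loop

In this section we choose two modes which are coupled by the control, rescale the equation around their loop, and estimate the distance to an approximate invariant manifold. Throughout Sections 3–5, $b$ is nonresonant and $a$ is not constant.

### 3.1 Choice of the Modes

We write $a_{jk}=(ae_j,e_k)$.

**Lemma 3.1.** There exist $j,k$ with $1<\lambda_k/\lambda_j<1+\nu_0$ and $a_{jk}\ne0$.

*Proof.* Suppose not. For $\Lambda>0$, let $E$ be the spectral projection of $A$ associated with $\{\lambda:|\lambda/\Lambda-1|\le\nu_0/4\}$. Within this window, $a_{jk}$ vanishes unless $\lambda_j=\lambda_k$. Hence the Hermitian product $(AE\varphi,aE\varphi)$ is real for every complex-valued $\varphi$.

Fix a real $\chi\in C_c^\infty(\mathbb R^N)$ with $\int\chi^2=1$, an index $l\le N$ and a point $x_0\in\Omega$. For small $\epsilon>0$ put
$$
\chi_\epsilon=\epsilon^{-N/2}\chi\Bigl(\frac{x-x_0}\epsilon\Bigr),\qquad\varphi=e^{\mathrm ix_l/\epsilon^2}\chi_\epsilon,\qquad\Lambda=b(x_0)^\gamma\epsilon^{-4}.
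$$
The operator $A/\Lambda-1$ acts on the profile $\chi$ as
$$
\beta\,(1-2\mathrm i\epsilon\,\partial_l-\epsilon^2\Delta)-1,\qquad\beta(z)=b(x_0+\epsilon z)^\gamma/b(x_0)^\gamma.
$$
This is $\epsilon$ times a second-order operator whose coefficients are bounded in $C^4$ on $\operatorname{supp}\chi$. Therefore $|(A/\Lambda-1)^3\varphi|\le C\epsilon^3$, and the spectral theorem gives
$$
|(1-E)\varphi|+\Lambda^{-1}|A(1-E)\varphi|\le C\epsilon^3.
$$
Consequently,
$$
\epsilon^{-2}\Bigl|\int_\Omega a\,\partial_l(\chi_\epsilon^2)\,\mathrm dx\Bigr|=|\operatorname{Im}(A\varphi,a\varphi)|\le C\epsilon^{-1},
$$
locally uniformly in $x_0$. The gradients of the mollifications of $a$ thus tend to zero locally uniformly. Hence $a$ is constant, a contradiction. ∎

We fix such a pair and choose the sign of $e_k$ so that $a_{jk}>0$. We may assume that $\lambda_j=1$ and $\lambda_k=r$. Indeed, the form of (2.1) is preserved if we multiply the inner product by $\lambda_j$, divide $A$ and $f$ by $\lambda_j$, and multiply $t$ and $\delta$ by $\sqrt{\lambda_j}$. The eigenfunctions are renormalized accordingly. Using the loop for this value of $r$, we set
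$$
\bar q=q_1e_j+q_2e_k,\qquad\bar p=\dot{\bar q},\qquad c=\sigma^{\gamma/2}.
$$

### 3.2 The Remaining Modes

The linearization at the loop in the direction $e_i$, $i\ne j,k$, is the Hill equation

$$
\dot w=v,\qquad\dot v=-\lambda_ic(\theta)^2w.\tag{3.1}
$$

**Lemma 3.2.**

1. Let $G$ be a smooth $P$-periodic $H$-valued function which is orthogonal to $e_j$ and $e_k$. Then $\ddot w+c^2Aw=G$ has a unique smooth $P$-periodic $D(A)$-valued solution orthogonal to $e_j$ and $e_k$. The map $G\mapsto w$ is continuous in the respective $C^\infty$-topologies.
2. There exists $\Lambda_0>r$ such that, for $\lambda_i>\Lambda_0$, equation (3.1) conserves a quadratic form $\alpha_iv^2+2\beta_iwv+\lambda_i\chi_iw^2$ with $P$-periodic coefficients. Uniformly in $i$ and $\theta$,
$$
\alpha_i=c^{-1}+O(\lambda_i^{-1}),\qquad\chi_i=c+O(\lambda_i^{-1}),\qquad|\beta_i|+|\dot\alpha_i|+|\dot\beta_i|+|\dot\chi_i|\le C.
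$$

*Proof.* For statement 1, expand $c^{-2}G=\sum_\ell G_\ell\psi_\ell$ in the normalized eigenfunctions of (2.3). The norms $|G_\ell|$ decay faster than any power of $\ell$. By (2.4), the vectors $w_\ell=(A-\mu_\ell)^{-1}G_\ell$ satisfy
$$|Aw_\ell|\le C(1+\mu_\ell)^{N+1}|G_\ell|.$$
Hence $w=\sum_\ell w_\ell\psi_\ell$ has the required properties. Uniqueness follows from the same expansion.

Statement 2 is obtained by correcting an approximate invariant of Ermakov–Lewis type [14].

*Step (1): We construct approximate rotation coordinates.* Let $M=N+3$. We choose $\rho=c^{-1/2}+\sum_{l=1}^M\lambda^{-l}\rho_l$ such that
$$
\ddot\rho+\lambda c^2\rho-\lambda\rho^{-3}=O(\lambda^{-M})\qquad\text{as }\lambda\to\infty.
$$
At each order, $4c^2\rho_l$ is given explicitly by the preceding terms. Thus $\rho$ is smooth and $P/2$-periodic. Along solutions of (3.1), with $\lambda$ in place of $\lambda_i$, the variable
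$$\zeta=\sqrt\lambda\,w/\rho-\mathrm i(\rho v-\dot\rho w)$$
satisfies $\dot\zeta=\mathrm i\sqrt\lambda\,\rho^{-2}\zeta+O(\lambda^{-M})|\zeta|$. In this variable, the propagators over at most one period are rotations up to $O(\lambda^{-M})$. The angle for half a period is
$$\vartheta(\lambda)=\sqrt\lambda\int_0^{P/2}\rho^{-2}\,\mathrm d\theta,$$
and $\mathrm d\vartheta/\mathrm d\lambda$ is comparable to $\lambda^{-1/2}$.

*Step (2): We bound $|\sin\vartheta(\lambda_i)|$ from below.* If $\vartheta(\lambda)\in\pi\mathbb Z$, then $\rho\cos\bigl(\sqrt\lambda\int_0^\theta\rho^{-2}\bigr)$ is $P$-periodic and solves (2.3) with $\mu=\lambda$ up to $O(\lambda^{-M})$. Self-adjointness gives $\operatorname{dist}(\lambda,\Sigma_r)\le C\lambda^{-M}$. Comparing $\lambda_i$ with the nearest such $\lambda$ and using (2.4), we find
$$|\sin\vartheta(\lambda_i)|\ge C^{-1}\lambda_i^{-N-1/2}$$
for large $\lambda_i$.

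*Step (3): We construct the exact invariant.* The half-period propagator $\mathsf M$, acting on $\zeta\in\mathbb C\cong\mathbb R^2$, has determinant one. It therefore preserves the quadratic form
$$
\frac{\det(\zeta,\mathsf M\zeta)}{\sin\vartheta(\lambda_i)}=|\zeta|^2\bigl(1+O(\lambda_i^{-2})\bigr).
$$
Transporting this form by the flow gives a periodic conserved form with the same expansion for every $\theta$. The estimates for $\alpha_i,\beta_i,\chi_i$ follow by expanding $|\zeta|^2$. Conservation means
$$\dot\alpha_i=-2\beta_i,\qquad\dot\beta_i=\lambda_i(c^2\alpha_i-\chi_i),\qquad\dot\chi_i=2c^2\beta_i,$$
which bounds the derivatives. ∎

### 3.3 The Rescaled System

We work with the Galerkin approximation of (2.1) in $\operatorname{span}\{e_1,\dots,e_L\}$, so that all differential equations below are ordinary ones. *No constant will depend on $L$.* Let $\Pi_0$ be the orthogonal projection onto $\operatorname{span}\{e_j,e_k\}$, and let $\Pi$ be the projection onto the span of the other $e_i$ with $i\le L$. We treat the cases $\delta=0$ and $\gamma=1$ together.

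Regard $\mathcal H$ as a function of position and velocity in the range of $\Pi_0$. We define $\kappa$, $(q,p)$ in that range, $(w,v)$ in the range of $\Pi$, and a new time $\tau$ by
$$
\kappa=\mathcal H(\Pi_0y,\Pi_0y_t)^{-1/(2\gamma+2)},\qquad\kappa y=q+w,\qquad\kappa^{\gamma+1}y_t=p+v,\qquad\mathrm d\tau=\kappa^{-\gamma}\mathrm dt.
$$
Then $\mathcal H(q,p)=1$. Put
$$
d=\delta/\kappa,\qquad s=|A^{1/2}(q+w)|^2,\qquad m=(s+\kappa^2a)^\gamma.
$$
With primes denoting $\tau$-derivatives, the Galerkin system becomes

$$
\begin{aligned}
\kappa'&=-\eta\kappa,&d'&=\eta d,\\
q'&=p-\eta q,&p'&=-|A^{1/2}q|^{2\gamma}Aq+g-(\gamma+1)\eta p,\\
w'&=v-\eta w,&v'&=-\Pi[mA(q+w)]-d\kappa^2Av+\kappa^{2\gamma+1}\Pi f-(\gamma+1)\eta v.
\end{aligned}\tag{3.2}
$$

Here
$$
g=|A^{1/2}q|^{2\gamma}Aq-\Pi_0[mA(q+w)]-d\kappa^2Ap+\kappa^{2\gamma+1}\Pi_0f,\qquad\eta=\frac{(p,g)}{\gamma+2},
$$
where the formula for $\eta$ follows by differentiating $\mathcal H(q,p)=1$.

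Near the loop we choose smooth coordinates $(\theta,\xi)\in(\mathbb R/P\mathbb Z)\times\mathbb R^2$ on $\{\mathcal H=1\}$ such that $(\theta,0)$ corresponds to $(\bar q(\theta),\bar p(\theta))$. The second line of (3.2) becomes
$$
\theta'=\Theta=1+O(|\xi|+|g|),\qquad\xi'=B(\theta)\xi+O(|\xi|^2+|g|),
$$
with right-hand sides which are smooth in $(\theta,\xi,g)$. The monodromy of $B$ is the linearized return map of Lemma 2.3. We collect the transverse variables in
$$
Z=(\xi,w,v),\qquad\|Z\|^2=|\xi|^2+|Aw|^2+|A^{1/2}v|^2,
$$
and write their equations as $Z'=F(\theta,d,\kappa,Z)$.

The function $g$ is a polynomial in $(q,p,w,d,\kappa)$. For $\kappa=0$ it equals $(|A^{1/2}q|^{2\gamma}-s^\gamma)Aq$, which vanishes to second order at $w=0$. All its other terms contain the factor $\kappa^2$. Hence, for bounded $d$ and $\|Z\|\le C\kappa^2$,

$$
|g|+\|\partial_Zg\|\le C\kappa^2,\qquad\eta=\kappa^2\bigl(h(\theta)-d\,h_1(\theta)\bigr)+O(\kappa^3),\tag{3.3}
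$$

where
$$
h=-\frac\gamma{\gamma+2}\,\sigma^{\gamma-1}(\bar p,aA\bar q),\qquad h_1=\frac{|A^{1/2}\bar p|^2}{\gamma+2}.
$$
We denote their mean values by $\bar h$ and $\bar h_1$. The terms of $h$ containing $a_{jj}$ and $a_{kk}$ are odd in $\theta$. Lemma 2.3 therefore yields

$$
\bar h=-\frac{\gamma\,a_{jk}\,\mathcal I}{(\gamma+2)P}>0.\tag{3.4}
$$

This is the gain of energy described in the introduction. We set $d_*=\bar h/\bar h_1$ and restrict $d$ to $[0,3d_*]$.

### 3.4 An Approximate Invariant Manifold

A star on a function of $Z$ indicates evaluation at the function $Z^*$ of the next lemma.

**Lemma 3.3.** There exist smooth functions $Z_l(\theta,d)$, $l\ge2$, with values in $\mathbb R^2\times D(A)\times D(A)$, such that the following holds for each $n\ge4$. For $Z^*=\sum_{l=2}^{n+3}\kappa^lZ_l$ and small $\kappa$, the defect
$$
\mathcal D=\Theta^*\partial_\theta Z^*+\eta^*(d\,\partial_d-\kappa\,\partial_\kappa)Z^*-F^*
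$$
is $\kappa^{n+4}$ times a smooth function of $(\theta,d,\kappa)$ with values in $\mathbb R^2\times D(A)\times H$. All derivatives are bounded independently of $L$.

*Proof.* We use (3.3) and the identity $\Pi[s^\gamma Aq]=0$. They show that the Taylor expansion of $\mathcal D$ in $\kappa$ starts at order two. They also show that the coefficient of $\kappa^l$ vanishes precisely if
$$
\dot\xi_l=B\xi_l+G_1,\qquad\dot w_l=v_l+G_2,\qquad\dot v_l=-c^2Aw_l+G_3,
$$
where the $G_i$ depend only on the data and on $Z_2,\dots,Z_{l-1}$. By induction, $G_2$ is smooth with values in $D(A)$ and $G_3$ is smooth with values in $H$.

The first equation has a unique periodic solution by Lemma 2.3. The other two reduce to $\ddot w_l+c^2Aw_l=\dot G_2+G_3$ and $v_l=\dot w_l-G_2$, so Lemma 3.2 applies. The index $L$ enters only through the orthogonal projection $\Pi$, which commutes with $A$. Hence the bounds are uniform in $L$. ∎

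Let $\hat Z=(\hat\xi,\hat w,\hat v)=Z-Z^*(\theta,d,\kappa)$. Given $\Lambda\ge\Lambda_0$, let $\Pi_{\rm hi}$ be the part of $\Pi$ belonging to $\lambda_i>\Lambda$, and put $(W,V)=(\Pi_{\rm hi}\hat w,\Pi_{\rm hi}\hat v)$. The remaining components, including $\hat\xi$, form the vector $\hat Z_{\rm lo}$, whose dimension is independent of $L$ for large $L$. Let $z_{\rm hi}$ and $z_{\rm lo}$ be the norms of these two parts. We define
$$
\mathcal R=\kappa^2z_{\rm lo}+\kappa^4z_{\rm hi}+\kappa^{n+3},\qquad
\mathcal Q=\sum_{\lambda_i>\Lambda}\lambda_i\bigl(\alpha_iV_i^2+2\beta_iW_iV_i+\lambda_i\chi_iW_i^2\bigr).
$$
After increasing $\Lambda_0$, we have $\alpha_i\ge3/4$, and $\mathcal Q$ is comparable to $z_{\rm hi}^2$. Finally, let $\mathsf B(\theta)$ be the block diagonal matrix formed by $B(\theta)$ and the systems (3.1) with $\lambda_i\le\Lambda$, $i\ne j,k$.

**Proposition 3.4.** There are constants $C_0$ independent of $n$ and $\Lambda$, $C$ independent of $n$, and $\kappa_0=\kappa_0(n,\Lambda)>0$ with the following properties. Along solutions of (3.2) with $\kappa\le\kappa_0$ and $\|\hat Z\|\le\kappa^3$,

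$$
\|\hat Z_{\rm lo}'-\mathsf B\hat Z_{\rm lo}\|\le C(\kappa^2\|\hat Z\|+\kappa^{n+3}),\tag{3.5}
$$

$$
\begin{aligned}
W'&=V-\eta W+R_1,\\
V'&=-\Pi_{\rm hi}[mAW]-R_2-(\gamma+1)\eta V-d\kappa^2AV+R_3.
\end{aligned}\tag{3.6}
$$

The remainders are functions of $(\theta,d,\kappa,Z)$ and satisfy
$$|AR_1|+|R_2|+|R_2'|+|AR_3|\le C\mathcal R.$$
Moreover, the modified energy
$$
\mathcal E=\mathcal Q+c^{-1}\bigl((m-c^2)AW,AW\bigr)+2c^{-1}(AW,R_2)
$$
satisfies

$$
|\mathcal E'+\mathcal V|\le C_0\kappa^2z_{\rm hi}^2+C(z_{\rm hi}\mathcal R+\mathcal R^2).\tag{3.7}
$$

The dissipation term $\mathcal V$ vanishes for $d=0$, and in general $\mathcal V\ge d\kappa^2|AV|^2-C_0\kappa^2z_{\rm hi}^2$.

*Proof.* *Step (1): We collect preliminary bounds.* The leading term $\kappa^2Z_2$ does not depend on $n$. For $\kappa\le\kappa_0$, therefore, $Z^*$ and its derivatives of order at most two in $(\theta,d,\log\kappa)$ are $O(\kappa^2)$ with constants independent of $n$. Likewise, $\mathcal D$ and $\mathcal D'$ are bounded by $\kappa^{n+3}$.

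It follows that $\|Z\|$, $\eta$, $\Theta-1$ and $\xi'$ are $O(\kappa^2)$. The same is then true of $s-\sigma(\theta)$ and its derivative. Thus

$$
\|m-c^2\|_{L^\infty}+\|(m-c^2)'\|_{L^\infty}=O(\kappa^2).\tag{3.8}
$$

None of these bounds involves $\Lambda$. By (3.3), we also have
$$
|g-g^*|+|\eta-\eta^*|\le C\kappa^2\|\hat Z\|,\qquad|\Theta-\Theta^*|+|s-s^*|\le C(|\hat\xi|+\kappa^2\|\hat Z\|).
$$

*Step (2): We derive the error equations.* By the definition of $\mathcal D$,
$$
\hat Z'=F-F^*-(\Theta-\Theta^*)\partial_\theta Z^*-(\eta-\eta^*)(d\,\partial_d-\kappa\,\partial_\kappa)Z^*-\mathcal D.
$$
In components, this gives $\hat\xi'=B\hat\xi+O(\kappa^2\|\hat Z\|+\kappa^{n+3})$ and
$$
\hat w'=\hat v-\eta\hat w+r_1,\qquad\hat v'=-\Pi[mA\hat w]-r_2-(\gamma+1)\eta\hat v-d\kappa^2A\hat v+r_3.
$$
The terms $r_1$ and $r_3$ collect the multiples of $\Theta-\Theta^*$ and $\eta-\eta^*$, and $r_1$ also contains the second component of $\mathcal D$. Hence $|Ar_1|+|Ar_3|\le C\mathcal R$.

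With $\mathcal D_3$ denoting the third component of the defect, the remaining term is
$$
r_2=\Psi(\xi,s)-\Psi(\xi^*,s^*)+\mathcal D_3,\qquad\Psi(\xi,s)=\Pi\bigl[(s+\kappa^2a)^\gamma A(q(\theta,\xi)+w^*)\bigr].
$$
Since $\Pi Aq=0$, the $H$-valued function $\kappa^{-2}\Psi$ is bounded in $C^2$ with respect to $(\theta,d,\log\kappa,\xi,s)$. All these variables have bounded $\tau$-derivatives. Furthermore,
$$
\bigl(|A^{1/2}w|^2-|A^{1/2}w^*|^2\bigr)'=2(Aw,\hat w')+2\bigl(A\hat w,(w^*)'\bigr).
$$
Together with the equation for $\hat\xi$, this implies
$$|\hat\xi'|+|(s-s^*)'|\le C(|\hat\xi|+\kappa^2\|\hat Z\|+\kappa^{n+3}).$$
We conclude that $|r_2|+|r_2'|\le C\mathcal R$.

Projection onto the low modes, together with (3.8), gives (3.5). Projection onto the high modes gives (3.6) with $R_1=\Pi_{\rm hi}r_1$, $R_3=\Pi_{\rm hi}r_3$ and
$$
R_2=\Pi_{\rm hi}\bigl[r_2+(m-c^2)A(\hat w-W)\bigr].
$$
The bound for $R_2'$ uses $|A(\hat v-V)|\le\sqrt\Lambda\,z_{\rm lo}$.

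*Step (3): We estimate the modified energy.* Put $G=(m-c^2)AW+R_2$. When $\mathcal Q$ is differentiated, the terms belonging to (3.1) cancel by Lemma 3.2. The contributions of $\Theta-1$ and $\eta$ are $O(\kappa^2z_{\rm hi}^2)$, and those of $R_1$ and $R_3$ are $O(z_{\rm hi}\mathcal R)$. Since $\lambda_i(\alpha_i-c^{-1})$ and $\beta_i$ are bounded, the contribution of $G$ is
$$
-2\sum_{\lambda_i>\Lambda}\lambda_i(\alpha_iV_i+\beta_iW_i)G_i=-2c^{-1}(AV,G)+O(z_{\rm hi}|G|).
$$
The damping contributes $-\mathcal V$, where
$$
\mathcal V=2d\kappa^2\sum_{\lambda_i>\Lambda}\lambda_i^2(\alpha_iV_i^2+\beta_iW_iV_i).
$$
Young's inequality gives the stated lower bound for $\mathcal V$.

By (3.6) and (3.8), the derivative of $\mathcal E-\mathcal Q$ equals
$$
2c^{-1}(AW',G)+O(\kappa^2z_{\rm hi}^2+z_{\rm hi}\mathcal R)=2c^{-1}(AV,G)+O(\kappa^2z_{\rm hi}^2+z_{\rm hi}\mathcal R+\mathcal R^2).
$$
The two terms containing $(AV,G)$, which are not controlled by $z_{\rm hi}$, cancel. The coefficient of $\kappa^2z_{\rm hi}^2$ comes only from Step (1) and Lemma 3.2, so it is independent of $n$ and $\Lambda$. ∎

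## 4 Existence of Unbounded Solutions

In this section we prove Theorem 2.5. Transverse errors change at a relative rate $O(\kappa^2)$, apart from finitely many hyperbolic directions. By (3.4), a tube of width $\kappa^n$ widens backward in time at the mean relative rate $n\bar h\kappa^2$, which dominates for large $n$.

*Proof of Theorem 2.5.* We have $d=0$ and take $\Lambda=\Lambda_0$.

*Step (1): We normalize the low modes.* The function $c$ is $P/2$-periodic, and $\lambda_i\notin\Sigma_r$ for $i\ne j,k$. Hence the half-period propagator of (3.1) has no eigenvalue $\pm1$ and is either elliptic or hyperbolic. The block $B$ is elliptic by Lemma 2.3. By Floquet's theorem, a real periodic linear change of variables $\hat Z_{\rm lo}\mapsto(\zeta_-,\zeta_+)$ turns (3.5) into
$$
\zeta_\pm'=J_\pm\zeta_\pm+O(\kappa^2\|\hat Z\|+\kappa^{n+3}).
$$
Here $J_-$ is diagonal and negative definite, while $\zeta\cdot J_+\zeta\ge0$ for all $\zeta$.

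*Step (2): We construct a tube.* Let $h_0$ be a periodic primitive of $h-\bar h$, and set $\tilde\kappa=\kappa(1+\kappa^2h_0(\theta))$. By (3.3),

$$
\tilde\kappa'=-\bar h\,\tilde\kappa^3+O(\tilde\kappa^4).\tag{4.1}
$$

For small $\kappa_1$, define
$$
\mathcal T=\bigl\{0<\tilde\kappa\le\kappa_1,\ \ \|\hat Z\|\le\kappa^3,\ \ \mathcal E+|\zeta_+|^2\le\tilde\kappa^{2n},\ \ |\zeta_-|\le\tilde\kappa^n\bigr\}.
$$
We have $\mathcal E\ge C^{-1}z_{\rm hi}^2-Cz_{\rm hi}\mathcal R$. It follows that $\|\hat Z\|\le C\kappa^n$ and $\mathcal R\le C\kappa^{n+2}$ in $\mathcal T$. Here $C$ is independent of $n$, provided that $\kappa_1$ is small depending on $n$. In particular, the constraint $\|\hat Z\|\le\kappa^3$ is never active.

By (3.7) and (4.1), everywhere in $\mathcal T$,
$$
\bigl(\mathcal E+|\zeta_+|^2-\tilde\kappa^{2n}\bigr)'\ge(n\bar h-C)\,\kappa^{2n+2}.
$$
We fix $n$ so large that the right-hand side is positive. On the face $|\zeta_-|=\tilde\kappa^n$ we have, after decreasing $\kappa_1$,
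$$
\bigl(|\zeta_-|^2-\tilde\kappa^{2n}\bigr)'\le-C^{-1}\kappa^{2n}+Cn\kappa^{2n+2}<0.
$$
Thus, in backward time, an orbit can leave $\mathcal T$ before reaching $\tilde\kappa=\kappa_1$ only through this face, and it does so transversally.

*Step (3): We find an orbit which traverses the tube.* For large $L$, consider the ball of terminal states
$$
\theta=0,\qquad\tilde\kappa=1/L,\qquad W=V=0,\qquad\zeta_+=0,\qquad|\zeta_-|\le L^{-n}.
$$
At these states $\mathcal E=0$. By (4.1), $\tilde\kappa$ increases strictly in backward time. Since the part of $\mathcal T$ with $\tilde\kappa\ge1/L$ is compact, each orbit either leaves $\mathcal T$ or reaches $\tilde\kappa=\kappa_1$ in finite time.

Suppose that none of these orbits reaches $\tilde\kappa=\kappa_1$ within $\mathcal T$. By transversality, the exit time depends continuously on the terminal state and vanishes on the boundary of the ball. The value of $L^{-n}\zeta_-/|\zeta_-|$ at the exit time then defines a retraction of the ball onto its boundary, which is impossible. If there is no $\zeta_-$ component, no orbit can exit and this argument is not needed.

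We obtain a Galerkin solution $y_L$ on an interval $[0,T_L]$ which stays in $\mathcal T$, with $\tilde\kappa(0)=\kappa_1$ and $\tilde\kappa(T_L)=1/L$.

*Step (4): We pass to the limit.* Put $\rho=1/\tilde\kappa$. In the original time variable, (4.1) reads
$$
\frac{\mathrm d\rho}{\mathrm dt}=\bar h\,\rho^{\gamma-1}\bigl(1+O(\rho^{-1})\bigr).
$$
We write $\asymp$ for two-sided bounds which are uniform in $L$ and $t$. For $\gamma=1$ we get $\rho\asymp1+t$, and for $\gamma=2$ we get $\rho\asymp e^{\bar ht}$. In both cases $T_L\to T=\infty$. For $\gamma\ge3$ we get
$$\rho^{2-\gamma}\asymp T_L-t+L^{2-\gamma},$$
and along a subsequence $T_L\to T\in(0,\infty)$.

Within the tube,
$$
|\Pi_0y_L|\asymp|Ay_L|\asymp\rho,\qquad|A^{1/2}\partial_ty_L|\le C\rho^{\gamma+1},\qquad|\partial_t^2y_L|\le C\rho^{2\gamma+1}.
$$
By the Arzelà–Ascoli theorem, a subsequence converges in $C([0,T'];H^1_0(\Omega))$ for each $T'<T$. It also converges weakly-$*$ in the spaces given by these bounds. The coefficients $(a+|A^{1/2}y_L|^2)^\gamma$ therefore converge uniformly on $\Omega\times[0,T']$, and the limit is a strong solution of (2.1).

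The lower bound passes to the limit by strong convergence, and the upper bound by weak lower semicontinuity. Undoing the normalization $\lambda_j=1$ only changes the constants. ∎

## 5 Self-Sustained Oscillations

In this section we prove Theorem 2.6. By (3.3), the mean gain of energy and the mean loss through damping balance at $d=d_*$.

*Proof of Theorem 2.6.* Let $\gamma=1$ and $n=4$. We consider $d\in[d_*/3,3d_*]$, so that $\kappa=\delta/d$ is comparable to $\delta$.

*Step (1): We show that the high modes are damped.* Set $K=4C_0+4$ and $\tilde{\mathcal E}=\mathcal E+K\kappa^2(AW,V)$. By (3.6),
$$
(AW,V)'=|A^{1/2}V|^2-(mAW,AW)-d\kappa^2(AW,AV)+O(\kappa^2z_{\rm hi}^2+z_{\rm hi}\mathcal R).
$$
We have $m\ge1/2$ and $|AV|^2\ge\Lambda|A^{1/2}V|^2$. Moreover,
$$
Kd\kappa^4|AW||AV|\le\tfrac12d\kappa^2|AV|^2+C\kappa^6z_{\rm hi}^2.
$$
Since $C_0$ does not depend on $\Lambda$, we can fix $\Lambda\ge\Lambda_0$ with $d_*\Lambda/6\ge K+2C_0+2$. Then (3.7) gives

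$$
\tilde{\mathcal E}'\le-2\kappa^2z_{\rm hi}^2+C(z_{\rm hi}\mathcal R+\mathcal R^2).\tag{5.1}
$$

*Step (2): We estimate the return map.* On the section $\theta=0$, consider the quadratic form
$$
\mathcal Q+c^{-1}\bigl((m^*-c^2)AW,AW\bigr)+K\kappa^2(AW,V).
$$
For fixed $\delta$, its coefficients depend only on $d$. For small $\delta$ it is comparable to $z_{\rm hi}^2$. We write it as $|X|^2$, where $X$ is obtained from $(W,V)$ by an invertible linear map depending continuously on $d$.

Consider initial states $(d,\hat Z_{\rm lo},X)$ in the compact convex set
$$
\mathcal K=\bigl\{d_*/2\le d\le2d_*,\ \ z_{\rm lo}\le\delta^5,\ \ |X|\le\delta^4\bigr\}.
$$
As long as $z_{\rm lo}=O(\delta^5)$ and $z_{\rm hi}=O(\delta^4)$, we have $\mathcal R=O(\delta^7)$. Then (3.5) and (5.1) imply
$$
\frac{\mathrm d\hat Z_{\rm lo}}{\mathrm d\theta}=\mathsf B\hat Z_{\rm lo}+O(\delta^6),\qquad\tilde{\mathcal E}'\le-C^{-1}\delta^2\tilde{\mathcal E}+C\delta^{11}.
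$$
The error terms are of higher order than the assumed bounds, and $d'=O(\delta^2)$. A continuity argument therefore shows that, for small $\delta$, these bounds persist until $\theta=P$.

At both ends of this period, $\tilde{\mathcal E}=|X|^2+O(\delta^{11})$. We mark the values at $\theta=P$ by a plus sign and let $\mathsf M$ be the monodromy matrix of $\mathsf B$. Using also (3.3), we obtain
$$
\begin{aligned}
d^+&=d+P\delta^2\,\bar h_1\,(d_*/d-1)+O(\delta^3),\\
\hat Z_{\rm lo}^+&=\mathsf M\hat Z_{\rm lo}+O(\delta^6),\\
|X^+|^2&\le(1-C^{-1}\delta^2)|X|^2+C\delta^{11}.
\end{aligned}
$$

*Step (3): We find a fixed point.* By Lemma 2.3 and (2.4), the matrix $I-\mathsf M$ is invertible. For small $\delta$, the three estimates show that the continuous map
$$
(d,\hat Z_{\rm lo},X)\mapsto\bigl(d^+,\ (I-\mathsf M)^{-1}(\hat Z_{\rm lo}^+-\mathsf M\hat Z_{\rm lo}),\ X^+\bigr)
$$
takes $\mathcal K$ into itself. Brouwer's theorem provides a fixed point, which is also a fixed point of the return map. We obtain a periodic Galerkin solution $y_L$ with period $T_L\asymp\delta$ and
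$$
|\Pi_0y_L|\asymp|Ay_L|\asymp\delta^{-1},\qquad|A^{1/2}\partial_ty_L|\le C\delta^{-2}.
$$

*Step (4): We pass to the limit.* Fix $\delta$. The equation bounds $\partial_t^2y_L+\delta A\partial_ty_L$ in $L^\infty(\mathbb R;H)$. The two summands are orthogonal in $L^2(0,T_L;H)$ by periodicity, so each of them is bounded in that space.

As in Section 4, a subsequence converges to a strong solution. It has the period $\lim T_L>0$ and satisfies the asserted bounds. In every period, $(y_L,e_j)$ takes values above $C^{-1}\delta^{-1}$ and below $-C^{-1}\delta^{-1}$. The limit is therefore not stationary. ∎

## 6 Genericity of the Nonresonance Condition

In this section we prove Theorem 2.7, returning to the original normalization of $A$. Let $\mathbb P$ be a Gaussian measure with full support on $\mathcal X=C^4(\overline\Omega)$. Its Cameron–Martin space is dense in $\mathcal X$, and translations by elements of that space preserve null sets; see [3].

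**Lemma 6.1.**

1. Suppose that a Borel set $S$ meets every line with direction $\varphi$ in a Lebesgue null set, for all $\varphi$ in a nonempty open subset of $\mathcal X$. Then $\mathbb P(S)=0$.
2. If $F$ is real analytic on a ball in $\mathcal X$ and does not vanish identically, then $\mathbb P(F=0)=0$.

*Proof.* For statement 1, choose $\varphi$ in the Cameron–Martin space. Fubini's theorem gives $\mathbb P(S-t\varphi)=0$ for almost every $t$, whence $\mathbb P(S)=0$.

For statement 2, each zero of $F$ lies in one of countably many sets $\{F_1=0,\ DF_1\ne0\}$. Here $F_1$ is $F$ or an iterated derivative of $F$ along vectors from a countable dense set. Locally, such a set meets each line from an open set of directions at most once. Statement 1 and the separability of $\mathcal X$ complete the proof. ∎

We use the following facts from analytic perturbation theory; see [13]. Simple eigenvalues and their normalized eigenfunctions depend analytically on $b$, as do the symmetric polynomials of an isolated cluster of eigenvalues. Along a line $b+t\varphi$, each $\lambda_i$ is piecewise analytic and

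$$
\frac{\mathrm d}{\mathrm dt}\log\lambda_i=\gamma\int_\Omega\varphi\,(b+t\varphi)^{-\gamma-1}e^2\,\mathrm dx\tag{6.1}
$$

for a suitable normalized eigenfunction $e$. The first-order splitting of a multiple eigenvalue is given by the corresponding bilinear form on its eigenspace.

We also need that high eigenfunctions have a definite mass near the boundary. The proof is a Rellich argument as in [12]. Let $\Omega_\epsilon=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<\epsilon\}$.

**Lemma 6.2.** Every element of $\mathcal B$ has a neighborhood on which the following holds with a uniform constant. If $\epsilon$ is small and $e$ is a normalized eigenfunction with eigenvalue $\lambda\ge\epsilon^{-2}$, then
$$\int_{\Omega_{2\epsilon}}e^2\,\mathrm dx\ge C^{-1}\epsilon.$$

*Proof.* For a $C^1$ vector field $Y$, put
$$
\mathcal J(Y)=\int_\Omega\Bigl(\nabla e\cdot DY\,\nabla e-\tfrac12\operatorname{div}Y\,|\nabla e|^2+\tfrac\lambda2\operatorname{div}(b^{-\gamma}Y)\,e^2\Bigr)\mathrm dx.
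$$
If $Y$ has compact support in $\Omega$, testing the eigenvalue equation with $Y\cdot\nabla e$ gives $\mathcal J(Y)=0$.

For $N\ge2$, take $Y_0=x-x_0$. By (2.5),
$$
\mathcal J(Y_0)=\lambda\int_\Omega\Bigl(1-\frac{\gamma\,Y_0\cdot\nabla b}{2b}\Bigr)b^{-\gamma}e^2\,\mathrm dx\ge C^{-1}\lambda.
$$
For $N=1$, the same lower bound holds with $Y_0=\exp(Kx)$ and $K$ large.

Choose $\chi\in C_c^1(\Omega)$ with $0\le\chi\le1$, $\chi=1$ outside $\Omega_\epsilon$ and $|\nabla\chi|\le C/\epsilon$. Then
$$
C^{-1}\lambda\le\mathcal J\bigl((1-\chi)Y_0\bigr)\le\frac C\epsilon\int_{\Omega_\epsilon}(|\nabla e|^2+\lambda e^2)\,\mathrm dx\le\frac C\epsilon(\lambda+\epsilon^{-2})\int_{\Omega_{2\epsilon}}e^2\,\mathrm dx.
$$
The last step is Caccioppoli's inequality. ∎

*Proof of Theorem 2.7.* Since $\mathcal X$ is separable and there are countably many indices, it suffices to argue locally and for fixed $j,k$.

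*Step (1): We show that the spectrum is almost surely simple.* Suppose that $b$ has a multiple eigenvalue. The sum of the squared differences within the corresponding cluster is analytic near $b$. If it vanished identically, the splitting form would be a multiple of the inner product for every $\varphi$. Two orthonormal eigenfunctions would then satisfy both $e\tilde e\equiv0$ and $e^2\equiv\tilde e^2$, which is impossible. Lemma 6.1 shows that this multiplicity persists only on a null set.

*Step (2): We exclude exact resonances.* Fix $i\ne j,k$ and a ball on which $\lambda_i,\lambda_j,\lambda_k$ are simple and $r\in(1,1+\nu_0)$. The condition $\mu\in\Sigma_r$ says that the monodromy of (2.3) has trace $2$, and this trace is analytic in $(\mu,r)$. By Lemma 6.1, it suffices to rule out that $\lambda_i/\lambda_j\in\Sigma_r$ throughout the ball.

Assume that this is the case. Since $\Sigma_r$ is discrete, the image of $b\mapsto(\lambda_i,\lambda_j,\lambda_k)$ has no interior points, so the derivative of this map is nowhere surjective. By (6.1), the functions $e_i^2,e_j^2,e_k^2$ are linearly dependent for every $b$ in the ball.

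Any two of them are independent. Otherwise two eigenfunctions would be nonzero and proportional on an open set, and their eigenvalues would agree. Consequently,
$$
\sum_{l\in\{i,j,k\}}c_l\,e_l^2=0,\qquad c_i=1,\tag{6.2}
$$
with coefficients which depend smoothly on $b$.

We differentiate (6.2) in the directions $\varphi_n=\cos(nx_1)$ and denote these derivatives by $\partial_n$. Since $\varphi_n\rightharpoonup0$ in $L^2(\Omega)$, we have $\partial_n\lambda_l\to0$ and $\partial_ne_l\to0$ in $H^1_0(\Omega)$. The differentiated identity then gives $\partial_nc_l\to0$. The differentiated eigenvalue equation yields
$$
\Delta\partial_ne_l=\gamma\lambda_lb^{-\gamma-1}\varphi_ne_l+o(1)\qquad\text{in }L^2(\Omega).
$$
Now apply $\Delta$ to the differentiated identity. Because $e_l\in C^1(\overline\Omega)$ and $\Delta e_l$ is bounded, we obtain
$$\varphi_n\sum_lc_l\lambda_le_l^2\to0\qquad\text{in }L^2(\Omega).$$
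Hence $\sum_lc_l\lambda_le_l^2=0$. Subtracting $\lambda_k$ times (6.2) gives a nontrivial relation between $e_i^2$ and $e_j^2$, a contradiction.

*Step (3): We treat large $i$.* Take a small ball $U\subset\mathcal B$ on which Lemma 6.2 holds and $r\in(1,1+\nu_0)$. Choose $\varphi_0\in\mathcal X$ with $\mathbf 1_{\Omega_{2\epsilon}}\le\varphi_0\le\mathbf 1_{\Omega_{3\epsilon}}$ in $\Omega$, and let $\|\varphi-\varphi_0\|_{\mathcal X}<\epsilon^2$.

Along any segment in $U$ with direction $\varphi$, formula (6.1) and Lemma 6.2 give
$$
\frac{\mathrm d}{\mathrm dt}\log\lambda_i\ge C^{-1}\epsilon-C\epsilon^2\qquad\text{for }i\ge i_0(\epsilon).
$$
On the other hand, Poincaré's inequality in $\Omega_{3\epsilon}$ shows that the derivatives of $\log\lambda_j$ and $\log\lambda_k$ are $O(\epsilon^2)$. After rescaling the period in (2.3), the min–max principle shows that $\log\mu_\ell(r)$ is Lipschitz in $r$, uniformly in $\ell\ge1$.

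Thus, for a fixed small $\epsilon$, all the functions
$$
\Phi_{i\ell}=\log\frac{\lambda_i}{\lambda_j\,\mu_\ell(r)},\qquad i\ge i_0,\quad\ell\ge1,
$$
increase along the segment at a rate which is bounded below by one positive constant. The set of $t$ for which $|\Phi_{i\ell}|<\varsigma\,i^{-2}\ell^{-2}$ for some $i,\ell$ therefore has measure $O(\varsigma)$. Letting $\varsigma\to0$ and applying Lemma 6.1, we conclude that
$$
\inf_{i\ge i_0,\ \ell\ge1}i^2\ell^2|\Phi_{i\ell}|>0\qquad\text{for almost every }b\in U.
$$

To verify (2.4), we need only consider those $\mu_\ell$ which lie within a factor two of $\lambda_i/\lambda_j$. For these, Weyl's bounds give $\ell^2\le C\lambda_i$ and $i^2\le C\lambda_i^N$. Hence
$$|\lambda_i/\lambda_j-\mu_\ell|\ge C^{-1}\lambda_i^{-N}\qquad\text{for }i\ge i_0.$$
The finitely many remaining indices are covered by Steps (1) and (2).

Finally, $\mathcal X$ is separable and therefore carries a Gaussian measure with full support. Every nonempty open set has positive measure, which proves density. ∎
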